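# A Short Proof of Kargin's Bernstein Inequality for Vector Functions on Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kargin's inequality bounds the large deviations of partial sums of a bounded, mean-zero function from a finite reversible Markov chain to an $m$-dimensional Hilbert space. We give a short, self-contained proof that needs neither perturbation theory nor Bessel functions. It consists of completing a square and evaluating a Gaussian integral, and it gives smaller constants. As in Kargin's proof, the variance is that of the function rescaled to be bounded by one. An example shows that this rescaling cannot be omitted.

## 1 Result

Consider a Markov chain $s_0,s_1,\dots$ on a finite set, with transition matrix $P$ and initial distribution $\mu^{(0)}$. Throughout, $P$ is irreducible and reversible with respect to its stationary distribution $\mu$, so that $\mu_sP_{st}=\mu_tP_{ts}$. The spectral gap is $g=1-\lambda_2\in(0,2]$, where $\lambda_2$ is the second largest eigenvalue of $P$. The initial distribution enters through
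$$
\|\mu^{(0)}/\mu\|=\Big(\sum_s\mu_s\big(\mu^{(0)}_s/\mu_s\big)^2\Big)^{1/2}.
$$

Let $f$ map the states to a real Hilbert space of dimension $m\ge1$. We identify this space with $\mathbb R^m$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Put $S_N=\sum_{t=1}^Nf(s_t)$ for $N\ge1$. The *principal variance* of $f$ is
$$
\sup_{|u|=1}\sum_s\mu_s\langle f(s),u\rangle^2 .
$$

We prove the following theorem of Kargin (2005).

**Theorem 1** *Assume that 1) $P$ is reversible with spectral gap $g$, 2) $\sum_s\mu_sf(s)=0$, 3) $|f(s)|\le L$ for all $s$, and 4) $f/L$ has principal variance at most $\sigma^2$. Given $\alpha\in(0,1)$ and $\varepsilon>0$, put*
$$
\kappa=\left\{2\sigma^2\Big(1+\frac2g\Big)+\frac{4(1-\alpha)}{\alpha^3}\,\frac{g}{\log^{2}(1+g/2)}\right\}^{-1},
$$
$$
\bar\varepsilon=\min\left(\frac\varepsilon L,\ (1-\alpha)\Big[\sigma^2+\frac{4(1-\alpha)}{\alpha^3}\Big]\right),\qquad x=\kappa\bar\varepsilon^2N .
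$$
*Then $\Pr\{|S_N|\ge\varepsilon N\}\le Ce^{-x}$, with*
$$
C=\frac{12\,\|\mu^{(0)}/\mu\|}{\Gamma(\frac m2+1)\,(1-e^{-4x})}\,\exp\left[\frac{3(m^2+2m)}{16x}\right]x^{\frac{m+1}2}.
$$
*When $N\ge(m^2+2m+4)/(8\kappa\bar\varepsilon^2)$, one may also take*
$$
C=\frac{64\,\|\mu^{(0)}/\mu\|}{\Gamma(\frac m2+1)}\,x^{\frac{m+1}2}.
$$

It will follow from a sharper inequality, which the argument produces directly.

**Theorem 2** *Assume 1)–3) with $L=1$, and let $f$ have principal variance at most $\tau^2$, where $\tau>0$. Let $\varepsilon>0$ and $0<r\le g\varepsilon/(2\tau^2+\varepsilon)$, and put $x=r\varepsilon N/2$. Then*
$$
\Pr\{|S_N|\ge\varepsilon N\}\le\frac{e^{r}m\sqrt\pi\,\|\mu^{(0)}/\mu\|}{\Gamma(\frac m2+1)}\Big(x+\frac{m-1}4\Big)^{\frac{m-1}2}e^{-x}.
$$

**Remarks:**

1. With the largest admissible $r$, Theorem 2 has the exponential rate $g\varepsilon^2/(4\tau^2+2\varepsilon)$ for every $\varepsilon>0$. Its prefactor has one power of $N$ less than that of Theorem 1.

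2. The proof shows that 12 and 64 in Theorem 1 can be replaced by 4 and 10.

3. Kargin words condition 4) in terms of $f$, but his proof passes to $f/L$. For $L\ge1$ his literal statement is contained in Theorem 1, because division by $L$ does not increase the variance. For $L<1$ the condition must refer to $f/L$, as the next example shows.

**Example 3** *Independent Signs*

Take two states with all transition probabilities $1/2$, so that $g=1$. Let $f=\pm L$ with $L=0.1$, and choose $\alpha=0.99$ and $\varepsilon=10^{-5}$. The unscaled variance $\sigma^2=0.01$ would give $\bar\varepsilon=10^{-4}$ and $\kappa>3$, hence an exponential rate above $3\bar\varepsilon^2$. By Cramér's theorem, the true rate is only
$$
\tfrac{1+\bar\varepsilon}2\log(1+\bar\varepsilon)+\tfrac{1-\bar\varepsilon}2\log(1-\bar\varepsilon)\le\bar\varepsilon^2 .
$$

We now describe the earlier work and what is taken from it. Kargin combined two devices, and we keep both. The first, from Prokhorov (1968), is to integrate a moment generating function over directions. The second, from Gillman (1993), is to express that function through a perturbed transition matrix. Two estimates are then required, and they occupy most of Kargin's fourteen lemmas.

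The first estimate concerns the perturbed matrix. Kargin expands its top eigenvalue to second order and controls the third derivative by Kato's resolvent method. Perturbation theory also underlies the scalar Bernstein inequalities of Lezaud (1998), Paulin (2015), and Jiang, Sun and Fan (2018). Several recent scalar proofs are more elementary and apply without reversibility, but their stated bounds do not give the rate $\kappa$. The bound of Huang and Li (2024) contains the product of the standard deviation and the supremum norm in place of the variance. The discrete-time bound of Zhu (2026) has the constant 160 where we need 4. Kachaiev (2026) treats Hoeffding's inequality, which does not involve the variance.

The closest source for our argument is Gao, Guillin and Wu (2010, Section 2.1). They prove a Bernstein inequality in continuous time by splitting a test function into its mean and its centered part. Lemma 6 uses their splitting and carries it to discrete time by the inequality $1+t\le e^t$. Wang and Wu (2020) develop the related transport-information method in discrete time, and we claim no priority for the scalar estimate itself.

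The second estimate is a lower bound on the integral over directions. Kargin integrates over a ball, identifies a Bessel function $I_\nu$, and invokes monotonicity in $\nu$ and an inequality of Nåsell. We integrate over a sphere, as do Altschuler and Talwar (2022) and Liu, Power and Chen (2025). The lower bound in the last paper again rests on a Bessel inequality, due to Amos. Lemma 4 replaces these results with the classical stereographic change of variables.

The journal version of Kargin's paper (2007) integrates against a Gaussian measure and still uses perturbation theory. It states a different inequality, with a prefactor proportional to $2^{m/2}$ and a loss in the exponent. Our subject is the earlier statement, Theorem 1.

## 2 Proof

### 2.1 Outline

Let $du$ be the surface measure on the unit sphere of $\mathbb R^m$, or the counting measure if $m=1$. Its total mass is $m\pi^{m/2}/\Gamma(\frac m2+1)$. For $t\ge0$ define
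$$
B(t)=\int_{|u|=1}e^{tu_1}\,du=\int_{|u|=1}\cosh(tu_1)\,du .
$$
This function is increasing, and $\int e^{\langle z,u\rangle}du=B(|z|)$ by rotation invariance. For any $r>0$, Markov's inequality therefore gives
$$
\Pr\{|S_N|\ge\varepsilon N\}\le\frac{\mathrm E\,B(r|S_N|)}{B(r\varepsilon N)}=\frac{\int_{|u|=1}\mathrm E\,e^{r\langle S_N,u\rangle}\,du}{B(r\varepsilon N)}. \tag{1}
$$
Section 2.2 treats the denominator, and Sections 2.3 and 2.4 treat the numerator.

### 2.2 Lower bound on the spherical integral

**Lemma 4** *For $x>0$,*
$$
B(2x)\ge e^{2x}\left(\frac{\pi}{x+(m-1)/4}\right)^{\frac{m-1}2}.
$$

**Proof:** For $m=1$ this says that $2\cosh 2x\ge e^{2x}$. For $m\ge2$ use stereographic coordinates $y\in\mathbb R^{m-1}$. With $q=|y|^2/4$, they are
$$
u=\frac{(1-q,\ y)}{1+q},\qquad du=\frac{dy}{(1+q)^{m-1}} .
$$
Since $u_1\ge1-2q$ and $1+q\le e^q$,
$$
B(2x)\ge e^{2x}\int_{\mathbb R^{m-1}}\exp\left[-\Big(x+\frac{m-1}4\Big)|y|^2\right]dy .
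$$
Evaluating the Gaussian integral gives the claim. $\square$

### 2.3 Relation to the norm of a perturbed matrix

For real functions on the states, put $(v,w)=\sum_s\mu_sv(s)w(s)$. Write $\|\cdot\|$ for the corresponding norm and for the induced operator norm. Reversibility says that $P$ is self-adjoint for this scalar product. Given a real function $h$, define the self-adjoint matrix
$$
M_h=e^{h/2}Pe^{h/2},
$$
where functions act by multiplication.

**Lemma 5** *If $|h(s)|\le r$ for all $s$, then*
$$
\mathrm E\exp\sum_{t=1}^Nh(s_t)\le e^r\,\|\mu^{(0)}/\mu\|\,\|M_h\|^N .
$$

**Proof:** Put $\rho=\mu^{(0)}/\mu$. By the Markov property, the expectation equals
$$
\big(\rho,(Pe^h)^N1\big)=\big(e^{-h/2}\rho,\ M_h^Ne^{h/2}\big).
$$
Apply the Cauchy–Schwarz inequality and the bounds $e^{\pm h/2}\le e^{r/2}$. $\square$

### 2.4 A bound on the norm

**Lemma 6** *Suppose that $(h,1)=0$ and $|h(s)|\le r<g$ for all $s$. Then $\|M_h\|\le e^c$, where $c=\|h\|^2/(g-r)$.*

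**Proof:** Write an arbitrary function as $v=a+w$, where $a$ is constant and $(w,1)=0$. By the definition of the spectral gap,
$$
(v,Pv)\le\|v\|^2-g\|w\|^2 .
$$
Since $h$ has mean zero,
$$
(v,hv)=2a(h,w)+(w,hw)\le2|a|\,\|h\|\,\|w\|+r\|w\|^2\le ca^2+g\|w\|^2 .
$$
The last step is the inequality $\big(\sqrt c\,|a|-\sqrt{g-r}\,\|w\|\big)^2\ge0$. Add the two displays, and use $a^2\le\|v\|^2$ and $1+t\le e^t$:
$$
(v,Pv)\le\big(v,(1+c-h)v\big)\le e^c\,(v,e^{-h}v).
$$
Given any function $\varphi$, apply this to $v=e^{h/2}|\varphi|$. The entries of $M_h$ are nonnegative, so
$$
|(\varphi,M_h\varphi)|\le(|\varphi|,M_h|\varphi|)\le e^c\|\varphi\|^2 .
$$
As $M_h$ is self-adjoint, $\|M_h\|\le e^c$. $\square$

### 2.5 Proofs of the theorems

**Proof of Theorem 2:** The condition on $r$ gives $r<g$ and $\tau^2r/(g-r)\le\varepsilon/2$. For a unit vector $u$, the function $h=r\langle f,u\rangle$ has mean zero and satisfies $|h|\le r$ and $\|h\|\le\tau r$. Lemmas 5 and 6 yield
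$$
\mathrm E\,e^{r\langle S_N,u\rangle}\le\|\mu^{(0)}/\mu\|\exp\left[r+\frac{N\tau^2r^2}{g-r}\right]\le\|\mu^{(0)}/\mu\|\,e^{r+x}.
$$
The numerator of (1) is thus at most $\|\mu^{(0)}/\mu\|\,e^{r+x}\,m\pi^{m/2}/\Gamma(\frac m2+1)$. The denominator is $B(2x)$, and Lemma 4 completes the proof. $\square$

**Proof of Theorem 1:** Put $V=\sigma^2+4(1-\alpha)/\alpha^3$. The principal variance of $f/L$ is at most
$$
\min(\sigma^2,1)\le\alpha\sigma^2+(1-\alpha)\le\alpha V .
$$
Set $\tau^2=\alpha V$ and $r=2\kappa\bar\varepsilon$. From $\bar\varepsilon\le(1-\alpha)V$ we get $2\tau^2+\bar\varepsilon\le2V$. From $\log(1+g/2)\le g/2$ we get $\kappa\le g/(4V)$. Hence
$$
r\le\frac{g\bar\varepsilon}{2V}\le\min\Big(1,\ \frac{g\bar\varepsilon}{2\tau^2+\bar\varepsilon}\Big).
$$
So Theorem 2 applies to $f/L$ at the level $\bar\varepsilon\le\varepsilon/L$, with $x=r\bar\varepsilon N/2=\kappa\bar\varepsilon^2N$.

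It remains to compare the prefactors. The inequality $1+t\le e^t$ and its equivalent form $et\le e^t$ give
$$
\Big(x+\frac{m-1}4\Big)^{\frac{m-1}2}\le x^{\frac{m-1}2}e^{(m-1)^2/(8x)},\qquad e^rm\le em\le2x\,e^{m/(2x)} .
$$
Therefore
$$
\Pr\{|S_N|\ge\varepsilon N\}\le\frac{2\sqrt\pi\,\|\mu^{(0)}/\mu\|}{\Gamma(\frac m2+1)}\,\exp\left[\frac{(m+1)^2}{8x}\right]x^{\frac{m+1}2}e^{-x}. \tag{2}
$$
The first assertion follows because $2\sqrt\pi<4$, $2(m+1)^2\le3(m^2+2m)$, and $1-e^{-4x}<1$. Under the additional condition on $N$ we have $8x\ge(m+1)^2$. The bracket in (2) is then at most 1, and the second assertion follows because $2e\sqrt\pi<10$. $\square$

## References

Altschuler, J. M., and K. Talwar (2022). Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629.

Gao, F., A. Guillin, and L. Wu (2010). Bernstein type's concentration inequalities for symmetric Markov processes. arXiv:1002.2163.

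Gillman, D. (1993). A Chernoff bound for random walks on expander graphs. *Proceedings of the 34th IEEE Symposium on Foundations of Computer Science*.

Huang, D., and X. Li (2024). Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.

Jiang, B., Q. Sun, and J. Fan (2018). Bernstein's inequalities for general Markov chains. arXiv:1805.10721.

Kachaiev, O. (2026). A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

Kargin, V. (2005). Early preprint version of Kargin (2007). arXiv:math/0508538.

Kargin, V. (2007). A large deviation inequality for vector functions on finite reversible Markov chains. *Annals of Applied Probability* 17, 1202–1221.

Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Annals of Applied Probability* 8, 849–867.

Liu, Z., S. Power, and Y. Chen (2025). A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347.

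Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability* 20, no. 79.

Prokhorov, Yu. V. (1968). An extension of S. N. Bernstein's inequalities to multidimensional distributions. *Theory of Probability and Its Applications* 13, 260–267.

Wang, N.-Y., and L. Wu (2020). Transport-information inequalities for Markov chains. *Annals of Applied Probability* 30, 1276–1320.

Zhu, J.-X. (2026). Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
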